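# Inference of safe ω-languages from prefixes: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ω-language is safe when every infinite string outside it is ruled out by a finite prefix. De la Higuera and Janodet showed that the safe ω-regular languages are identifiable in the limit, with polynomial time and data, from existential positive and universal negative prefixes. They also showed that no larger class of ω-regular languages is identifiable from such data. Their proof relies on the correctness of the state-merging algorithm RPNI, on a procedure that replaces its output when necessary, and on a correspondence between automata on finite and on infinite strings. We give a self-contained proof that needs none of these. It uses one elementary procedure and two short lemmas. The first lemma alone provides the target machine, a consistent default hypothesis, and the language that proves maximality.

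*MSC:* 68T05

*Keywords:* Safe languages; Grammatical inference; Identification in the limit; Characteristic samples

## 1. Introduction

In grammatical inference, a learner sees labelled strings and has to recover a machine that explains the labels [8,11,12]. If the machine describes a system that runs forever, its language consists of infinite strings, whereas every observation is finite. Consider a server that must grant no access ($b$) after a revocation ($a$). The log $ab$ is faulty whatever happens next: it is a *universal negative* prefix. The log $bba$ has a correct continuation, although not all its continuations are correct: it is an *existential positive* prefix.

De la Higuera and Janodet [9, Theorems 18 and 19] determined what can be learned from these two kinds of examples. The safe ω-regular languages are identifiable with polynomial time and data, and adding any other ω-regular language makes identification impossible. Their proof of the positive result has three layers. It imports the theorem of Oncina and García [16] that RPNI identifies deterministic finite automata (dfa). Since the dfa returned may not describe the prefixes of any ω-language, it builds a substitute by extending positive examples and modifying their prefix tree. Finally, it transfers the result to infinite strings through a study of prefix languages and prefix automata.

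We know of no other published proof of this theorem. Angluin, Fisman and Shoval [3,4] and Bohn and Löding [5,6] learn larger classes, but from ultimately periodic infinite strings. One could replace RPNI by another dfa learner, such as the one analysed in [10], but the other two layers would remain.

The proof below removes all three layers by working with the negative prefixes. Given a regular set $N$ of strings labelled negative, with every other string labelled positive, a simple loop builds a machine for the infinite strings that have no prefix in $N$. If $N$ consists of all the negative prefixes of a safe target, the machine recognizes the target, and a few labels suffice to force the same execution. If $N$ consists of the negative examples only, the machine accepts at least the target, so it is automatically consistent with the positive examples. No states are merged, no examples are extended, and no least representatives have to be tracked.

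The tools are known. The loop is the usual exploration of a Nerode congruence (see for instance [2,3]). Its test is Gold's test for obviously different rows [12], which we call apartness following Vaandrager et al. [17]. Checking a guess and otherwise returning a default is also Gold's strategy. Obtaining a characteristic sample by recording an ideal execution goes back to Goldman and Mathias [13]; it is used for ω-automata in [5, Proposition 13] and, in a form close to ours, by Löding and Walukiewicz [14]. The idea of the maximality argument is that of [9]. Our contribution is to arrange these tools so that one procedure, with one correctness lemma, serves for convergence, consistency and maximality.

Section 2 fixes the notation for languages and automata, and Section 3 recalls the learning model. Section 4 contains the proofs, including those of the companion results of [9] on deterministic and co-safe languages.

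## 2. Definitions

### 2.1. Finite strings and congruences

Fix a finite ordered alphabet $\Sigma$. We write $\Sigma^*$ for the set of finite strings, $\lambda$ for the empty string, and $|x|$ for the length of $x$. For $N\subseteq\Sigma^*$, put
$$x\equiv_N y\quad\text{iff}\quad \forall z\in\Sigma^*\ (xz\in N\Leftrightarrow yz\in N).$$
If $x\equiv_N y$, then $xz\equiv_N yz$ for every $z$, and $x\in N$ iff $y\in N$. The *index* of $N$ is the number of classes of $\equiv_N$. A finite set has finite index, because all the strings that are not prefixes of its members are equivalent.

### 2.2. Infinite strings and safe languages

An ω-language is a subset $L$ of the set $\Sigma^\omega$ of infinite strings. Let $\mathscr P_\exists(L)$ be the set of finite prefixes of members of $L$, and let $\mathscr N_\forall(L)=\Sigma^*\setminus\mathscr P_\exists(L)$. For $N\subseteq\Sigma^*$, put
$$\mathrm{Avoid}(N)=\{w\in\Sigma^\omega\mid\text{no prefix of }w\text{ is in }N\}.$$
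Then
$$N\subseteq\mathscr N_\forall(L)\iff L\subseteq\mathrm{Avoid}(N),\tag{$*$}$$
since both sides say that no member of $N$ is a prefix of a member of $L$.

**Definition 1** ([1]). An ω-language $L$ is *safe* if every infinite string outside $L$ has a prefix in $\mathscr N_\forall(L)$, that is, if $L=\mathrm{Avoid}(\mathscr N_\forall(L))$.

### 2.3. Büchi automata and DB-machines

A *Büchi automaton* is a finite automaton with one initial state and a set of marked states. It accepts an infinite string if some run on that string visits a marked state infinitely often. Its size is its number of states. The languages so recognized are called *ω-regular*, and the safe ones among them form the class $\mathrm{Safe}_\omega(\Sigma)$.

The automaton is *deterministic* if each state has at most one transition per letter. A *DB-machine* is a deterministic Büchi automaton whose states are all marked. It accepts exactly the infinite strings that it can read without blocking.

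**Lemma 2.** *If $L$ is recognized by a Büchi automaton with $k$ states, then $\mathscr N_\forall(L)$ has index at most $2^k$, and at most $k+1$ if the automaton is deterministic.*

**Proof.** Whether $xz$ has an accepted continuation depends only on $z$ and on the set of states reached by $x$. In a deterministic automaton this set is empty or a singleton. □

## 3. Identifying from prefixes

### 3.1. On examples and samples

The two remaining kinds of prefixes are obtained by complementation:
$$\mathscr P_\forall(L)=\mathscr N_\forall(\Sigma^\omega\setminus L),\qquad \mathscr N_\exists(L)=\mathscr P_\exists(\Sigma^\omega\setminus L).$$

A *labelling* is a pair $\langle P,N\rangle$ of disjoint, possibly infinite, subsets of $\Sigma^*$. Pairs of sets are compared by componentwise inclusion. The *total labelling* with negative part $N$ is
$$T(N)=\langle\Sigma^*\setminus N,\ N\rangle .$$

For $p,n\in\{\exists,\forall\}$, a *$(p,n)$-sample* of $L$ is a pair $S=\langle S_+,S_-\rangle$ of finite sets with $S_+\subseteq\mathscr P_p(L)$ and $S_-\subseteq\mathscr N_n(L)$. Its size is the total length of its strings. A machine is *consistent* with $S$ if $S$ is a $(p,n)$-sample of its language. Observe that the $(\exists,\forall)$-samples of $L$ are exactly the finite labellings contained in $T(\mathscr N_\forall(L))$.

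### 3.2. Convergence criteria

We use the criteria of [9], which adapt those of [8,11,12]. Let $\mathbb L$ be a class of ω-languages, represented by a class $\mathbb R$ of machines. A *learner* is an algorithm that maps samples to machines in $\mathbb R$.

**Definition 3** (Identification in the limit). A *$(p,n)$-presentation* of $L$ is an infinite sequence that lists, with their labels and possibly with repetitions, exactly the members of $\mathscr P_p(L)$ and $\mathscr N_n(L)$. The class $\mathbb L$ is *identifiable in the limit* from $(p,n)$-prefixes if some learner outputs a machine for $L$ on all sufficiently long initial segments of every $(p,n)$-presentation of every $L\in\mathbb L$.

**Definition 4** (Polynomial identification). The class $\mathbb L$ is *polynomially identifiable* from $(p,n)$-prefixes if some learner satisfies both of the following conditions.

1. On every $(p,n)$-sample of a language of $\mathbb L$, it returns a consistent machine in time polynomial in the size of the sample.
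2. If $L\in\mathbb L$ has a machine of size $k$ in $\mathbb R$, then $L$ has a $(p,n)$-sample $C$, of size polynomial in $k$, such that the learner returns a machine for $L$ on every $(p,n)$-sample of $L$ containing $C$.

The sample $C$ is called *characteristic*. Every presentation eventually contains it, so polynomial identification implies identification in the limit.

## 4. Results

We first record the obstruction behind all the negative results, and then turn to safe languages.

### 4.1. General properties

**Lemma 5.** *If two different languages of $\mathbb L$ have a common $(p,n)$-presentation, then $\mathbb L$ is not identifiable in the limit from $(p,n)$-prefixes, whatever the class $\mathbb R$.*

**Proof.** On that presentation, a learner cannot converge to both languages. □

**Theorem 6** ([9, Theorem 16]). *Let $|\Sigma|\ge2$. For no pair $(p,n)$ are the languages of deterministic Büchi automata identifiable in the limit from $(p,n)$-prefixes. The same therefore holds for the ω-regular languages.*

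**Proof.** Take distinct letters $a,b$. For $c\in\{a,b\}$, let $L_c$ consist of the infinite strings that begin with $a$ or contain $c$ infinitely often. These two languages are different and are recognized by deterministic Büchi automata. Both have $\mathscr P_\exists=\Sigma^*$ and $\mathscr P_\forall=a\Sigma^*$, and the complements of these sets are $\mathscr N_\forall$ and $\mathscr N_\exists$. So Lemma 5 applies. □

### 4.2. On the identification of safe languages

**Theorem 7** ([9, Theorem 18]). *The class $\mathrm{Safe}_\omega(\Sigma)$, represented by DB-machines, is polynomially identifiable from $(\exists,\forall)$-prefixes.*

The proof uses the following notion and procedure.

**Definition 8.** Strings $x$ and $y$ are *apart* in a labelling $\langle P,N\rangle$ if there is a string $z$, called a *witness*, such that one of $xz,yz$ is in $P$ and the other is in $N$.

**Algorithm 1.** `Build`

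```
Input:  a labelling ⟨P, N⟩
Output: a DB-machine with states Q, initial state λ and transitions δ

Q ← the list (λ)
for each u in Q in turn (including those appended) with u ∉ N do
    for each a ∈ Σ in turn do
        if some v in Q is not apart from ua
        then δ(u,a) ← the first such v
        else append ua to Q;  δ(u,a) ← ua
```

Throughout the execution, the members of $Q$ are pairwise apart, hence distinct, and the $i$-th member has length less than $i$.

**Lemma 9.** *If $N$ has finite index $r$, then $\mathtt{Build}(T(N))$ halts with at most $r$ states, and its output recognizes $\mathrm{Avoid}(N)$.*

**Proof.** In $T(N)$, strings $x,y$ are apart iff $x\not\equiv_N y$. So $Q$ never has more than $r$ members, the procedure halts, and $\delta(u,a)\equiv_N ua$ for every transition. By induction on $|x|$, if the machine can read $x$, then it reaches a state $q\equiv_N x$. In particular, $q\in N$ iff $x\in N$. The machine can thus continue with every letter if $x\notin N$, and with none if $x\in N$. Hence it reads an infinite string iff no prefix of that string is in $N$. □

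**Lemma 10.** *If $N$ has finite index $r$, then there is a finite labelling $C\subseteq T(N)$ of size $O(|\Sigma|r^4)$ such that $\mathtt{Build}(S)=\mathtt{Build}(T(N))$ whenever $C\subseteq S\subseteq T(N)$.*

**Proof.** The procedure consults its input only by asking "is $u$ labelled negative?" and "are $ua$ and $v$ apart?", for $u,v\in Q$ and $a\in\Sigma$. Run it on $T(N)$, and justify each answer *yes* by putting strings into $C$, with their labels. For a question of the first kind, put $u$. For one of the second kind, put $uaz$ and $vz$, where $z$ is a shortest witness.

Let $C\subseteq S\subseteq T(N)$. Every answer *yes* of this execution remains *yes* in $S$, because $C\subseteq S$. Every answer *no* remains *no*, because $S\subseteq T(N)$. So the execution on $S$ is the same.

It remains to bound $C$. By Lemma 9 there are at most $r+|\Sigma|r^2$ questions, and $|u|,|v|<r$. Let $z$ be a shortest witness for $ua$ and $v$. As $t$ ranges over the prefixes of $z$, the pairs of $\equiv_N$-classes $([uat],[vt])$ are distinct, since deleting the part of $z$ between two equal pairs would give a shorter witness. Hence $|z|<r^2$, and the bound follows. □

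**Proof of Theorem 7.** On input $S=\langle S_+,S_-\rangle$, the learner is:

> Return $\mathtt{Build}(S)$ if it is consistent with $S$. Otherwise return $\mathtt{Build}(T(S_-))$.

Let $S$ be an $(\exists,\forall)$-sample of $L$, of size $m$.

*Time.* In both calls the negative part is $S_-$, and the label of a string is found by looking it up in $S$. If $z$ is a witness for $x$ and $y$, then $xz$ or $yz$ is in $S_-$. The members of $S_-$ have at most $m+1$ suffixes and at most $m+1$ prefixes in all. So apartness is decided by trying at most $m+1$ witnesses. Moreover, all members of $Q$ but at most one are among those prefixes, which gives $|Q|\le m+2$. Both calls therefore take polynomial time. So does the consistency test: a string has an accepted continuation in a DB-machine iff it leads to a state from which a cycle is reachable.

*Consistency.* Only the second call needs an argument. By Lemma 9, its output recognizes $K=\mathrm{Avoid}(S_-)$. By $(*)$ we have both $S_-\subseteq\mathscr N_\forall(K)$ and $L\subseteq K$. The latter gives $S_+\subseteq\mathscr P_\exists(L)\subseteq\mathscr P_\exists(K)$.

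*Characteristic sample.* Suppose that $L$ is safe and has a DB-machine with $k$ states. By Lemma 2, $N=\mathscr N_\forall(L)$ has index at most $k+1$. Lemma 10 gives a sample $C$ of $L$ of size $O(|\Sigma|k^4)$. If $S$ contains $C$, then $\mathtt{Build}(S)=\mathtt{Build}(T(N))$, which recognizes $\mathrm{Avoid}(N)=L$ by Lemma 9. This machine passes the consistency test and is returned. □

**Example 11.** For the server of Section 1, $N=\Sigma^*ab\Sigma^*$ with $\Sigma=\{a,b\}$. On $T(N)$ the procedure creates the states $\lambda,a,ab$ and the transitions $\delta(\lambda,a)=\delta(a,a)=a$, $\delta(\lambda,b)=\lambda$ and $\delta(a,b)=ab$. The sample $\langle\{\lambda,a,b\},\{ab,aab\}\rangle$ is characteristic. On the smaller sample $\langle\{a\},\{ab\}\rangle$, the first call gives a machine for $\Sigma^\omega$, which is inconsistent. The second call gives one for $\Sigma^\omega\setminus ab\Sigma^\omega$.

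A third application of Lemma 9 shows that the class cannot be enlarged.

**Theorem 12** ([9, Theorem 19]). *No class of ω-regular languages that strictly contains $\mathrm{Safe}_\omega(\Sigma)$ is identifiable in the limit from $(\exists,\forall)$-prefixes, whatever the class of machines.*

**Proof.** Take a language $L$ of the class that is not safe. Put $N=\mathscr N_\forall(L)$ and $K=\mathrm{Avoid}(N)$, so that $K\neq L$. By Lemmas 2 and 9, $K$ is ω-regular. By $(*)$ we have $N\subseteq\mathscr N_\forall(K)$ and $L\subseteq K$, and the latter gives $\mathscr N_\forall(K)\subseteq N$. Thus $\mathscr N_\forall(K)=N$. It follows that $K$ is safe, hence in the class, and that it has the same presentations as $L$. Lemma 5 applies. □

For the dual statement, call $L$ *co-safe* if $\Sigma^\omega\setminus L$ is safe. A *co-DB-machine* is a complete deterministic Büchi automaton with a single marked state, which loops on every letter.

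**Theorem 13** ([9, Theorem 20]). *The co-safe ω-regular languages, represented by co-DB-machines, are polynomially identifiable from $(\forall,\exists)$-prefixes. No strictly larger class of ω-regular languages is identifiable in the limit from these prefixes.*

**Proof.** The ω-regular languages are closed under complement [7]. A pair $\langle S_+,S_-\rangle$ is a $(\forall,\exists)$-sample of $L$ iff $\langle S_-,S_+\rangle$ is an $(\exists,\forall)$-sample of $\Sigma^\omega\setminus L$. To complement a co-DB-machine, erase the loops at its marked state and mark every state; this gives a DB-machine of the same size. To complement a DB-machine, send its missing transitions to a new state that loops on every letter, and mark that state alone; this gives a co-DB-machine. Exchanging labels and complementing hypotheses therefore reduces the two claims to Theorems 7 and 12. □

## 5. Conclusion

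Polynomial identification of the safe languages, and the maximality of this class, follow from two facts about one procedure. On a total labelling it recognizes the infinite strings that avoid the negative part, and polynomially many labels determine its execution. Two matters lie outside this argument.

- We have not tried to minimize the characteristic sample. By Moore's theorem [15], two inequivalent strings for a set of index $r$ have a witness of length less than $r$. The sample of Theorem 7 thus has size $O(|\Sigma|k^3)$. We do not determine the best possible order.
- Our default hypothesis forbids only what the negative examples force it to forbid. The second algorithm of [9, Section 5] aims to generalize better on samples that are not characteristic, which Definition 4 does not require. The time bound above holds for $\mathtt{Build}(\langle P,S_-\rangle)$ whenever $S_+\subseteq P\subseteq\Sigma^*\setminus S_-$ and membership in $P$ is decidable in polynomial time. Such intermediate labellings could be tried before the default.
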